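\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\var}{var}
\numberwithin{equation}{section}

\begin{document}

\title{A short variance proof for partial labeling estimators in text classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen et al.\ introduced Naive Bayes estimators that learn from negative labels, and bounded their variances by computing second moments class by class. We replace these computations with a one-line inequality that bounds the variance of each estimator by a multiple of its own mean. It treats all their estimators at once, gives explicit constants, and controls the variance summed over the whole vocabulary. An example shows that two bounds printed in their paper for the mean squared error hold only for the variance.
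\end{abstract}

\section{Introduction}

An annotator who cannot name the topic of a document can often name a topic that it does not have. Chen, Dai, Duan, Hu, Li, Matzinger, Popescu and Zhai \cite{source} use such negative labels to estimate the word distribution of each class. They construct two estimators, $\hat\theta^{L_1}$ and $\hat\theta^{L_2}$, the second depending on a parameter $t>1$. For a training set $S$ of documents of length $m$, their main theorem (Theorem 3) says that $\hat\theta^{L_2}$ has bias $O(t)$ and variance $O(1/(m|S|))$. Their Theorem 2 is the counterpart for $\hat\theta^{L_1}$, and their Corollary 1 treats fully labeled data.

Nearly all the work in those proofs goes into evaluating the variances, and this evaluation can be avoided. The variance of a multinomial word count is at most its mean. A weighted average of independent counts inherits this property, with an extra factor equal to the largest normalized weight. Since each estimator is a probability vector, its means add up to one, and the bound follows.

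Two points about the statements need care. First, Theorem 2(2) and Corollary 1(2) of \cite{source} are printed as bounds on the mean squared error, although the arguments there bound the variance. The printed versions are false, so we prove the variance versions. Second, the factor $1/m$ in Theorem 3 depends on the model for a negatively labeled document. We prove it under the assumptions used in \cite{source}, and also conditionally on the true classes. If one averages over a hidden class for each document, we prove the rate $1/|S|$ and show that the factor $1/m$ is lost.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 proves the results, numbered as in the arXiv version of \cite{source}. Section 5 gives the counterexample, and Section 6 concludes.

\section{Related work}

The multinomial Naive Bayes model for text is described in \cite{mn}. Negative labels are studied under the name of complementary labels by Ishida, Niu, Hu and Sugiyama \cite{ishida}, who estimate the classification risk without bias. The estimators of \cite{source} maximize a weighted likelihood, a general device for trading bias against precision \cite{hz,wez}.

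The closest argument, and the shortest earlier one that we know, is due to Chen, Dai, Duan, Matzinger and Popescu \cite[Theorem 4.1]{factor}. They consider fully labeled data and the estimator
\[
\frac{\sum_{x\in S}(y_i(x)+t)x_j}{m(|C_i|+t|S|)},
\]
in the notation introduced below. They use independence to write its variance as a sum over documents, and we take the same first step. They then split the sum by class, insert the multinomial variances, and simplify until the order is visible. With negative labels, \cite{source} needs a further sum over the possible classes of each document, and a separate expansion for $\hat\theta^{L_1}$. Our proof needs none of these later steps. It is also noted in \cite{factor} that the bias keeps the mean squared error of their estimator away from zero.

Bounding a variance by a mean is a standard idea. It is the most elementary instance of the self-bounding property, for which see \cite{blm}. Our contribution is to observe that it suffices here.

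\section{Formulation}

\subsection{General setting}

There are $k\ge2$ classes and $v\ge2$ words. A document is a vector of word counts $x=(x_1,\dots,x_v)$ with $\sum_jx_j=m$. The training set $S$ is a disjoint union of two parts.
\begin{enumerate}
\item A document of $S_1$ comes with its class. We put $y_i(x)=1$ if this class is $i$.
\item A document of $S_2$ comes with one or more classes to which it does not belong. We put $z_i(x)=1$ if $i$ is among them.
\end{enumerate}
All other values of $y_i$ and $z_i$ are zero. Write
\[
C_i=\{x:y_i(x)=1\},\qquad D_i=\{x:z_i(x)=1\},\qquad R_i=S_2\setminus D_i,
\]
and let $p_i=|C_i|/|S|$ and $q_i=|D_i|/|S|$. The labels are held fixed, and the documents are independent.

\subsection{The Naive Bayes model and its estimators}

Class $l$ has a word distribution $\theta_l=(\theta_{l_1},\dots,\theta_{l_v})$. A document of $C_l$ consists of $m$ independent words drawn from $\theta_l$. A document of $S_2$ has mean
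\begin{equation}\label{mixture}
E[x_j]=m\sum_lP(x\text{ is in class }l)\,\theta_{l_j}.
\end{equation}

Fix the class $i$ to be estimated. Given fixed weights $w(x)\ge0$ with $W=\sum_{x\in S}w(x)>0$, define
\begin{equation}\label{estimator}
\hat\theta^w_{i_j}=\frac1{mW}\sum_{x\in S}w(x)x_j,\qquad\text{so that}\qquad\sum_j\hat\theta^w_{i_j}=1.
\end{equation}
Every estimator in \cite{source} has this form. It maximizes the weighted log-likelihood $\sum_xw(x)\sum_jx_j\log u_j=mW\sum_j\hat\theta^w_{i_j}\log u_j$ over probability vectors $u$, as one sees by applying $\log s\le s-1$ to $s=u_j/\hat\theta^w_{i_j}$ whenever $\hat\theta^w_{i_j}>0$. The weight $w=y_i$ gives the usual Naive Bayes estimator $\hat\theta_{i_j}$, whose properties we recall for comparison.

\begin{theorem}\label{nb}
If $C_i\neq\emptyset$, then $\hat\theta_{i_j}$ has mean $\theta_{i_j}$ and variance $\theta_{i_j}(1-\theta_{i_j})/(m|C_i|)$.
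\end{theorem}

\begin{proof}
The count $m|C_i|\hat\theta_{i_j}$ is binomial with parameters $m|C_i|$ and $\theta_{i_j}$.
\end{proof}

About the fluctuations of a document we need only a number $\rho$ such that
\begin{equation}\label{rho}
\var[x_j]\le\rho\,E[x_j]\qquad\text{for all }x\in S\text{ and all }j.
\end{equation}
A random variable $X\in[0,c]$ satisfies $\var[X]\le E[X^2]\le cE[X]$. This gives two choices of $\rho$.
\begin{enumerate}
\item We may always take $\rho=m$, because $0\le x_j\le m$.
\item We may take $\rho=1$ if every document is multinomial, with any parameters, because $x_j$ is then a sum of independent indicators. This includes the Naive Bayes model conditioned on the true classes.
\end{enumerate}
The proof of Theorem 3 in \cite{source} begins by taking the documents to be multinomial and assigning to $x\in D_l$ the moments
\begin{equation}\label{moments}
E[x_j]=\frac m{k-1}\sum_{h\ne l}\theta_{h_j},\qquad
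\var[x_j]=\frac m{(k-1)^2}\sum_{h\ne l}\theta_{h_j}(1-\theta_{h_j}).
\end{equation}
These satisfy $\var[x_j]\le E[x_j]$ term by term. So $\rho=1$ is valid under either assumption of that proof.

\section{Main Result}

All the results follow from one lemma.

\begin{lemma}\label{key}
If $0\le w\le b$, the estimator \eqref{estimator} satisfies
\begin{equation}\label{both}
E[\hat\theta^w_{i_j}-\theta_{i_j}]=\frac1W\sum_{x\in S}w(x)\Big(\frac{E[x_j]}m-\theta_{i_j}\Big),
\qquad
\sum_{j=1}^v\var[\hat\theta^w_{i_j}]\le\frac{\rho b}{mW}.
\end{equation}
\end{lemma}

\begin{proof}
The first formula is linearity of expectation. By independence, $w^2\le bw$ and \eqref{rho},
\[
\var[\hat\theta^w_{i_j}]
=\frac{\sum_xw(x)^2\var[x_j]}{(mW)^2}
\le\frac{\rho b\sum_xw(x)E[x_j]}{(mW)^2}
=\frac{\rho b}{mW}\,E[\hat\theta^w_{i_j}].
\]
Now sum over $j$ and use $\sum_j\hat\theta^w_{i_j}=1$.
\end{proof}

As usual, an estimator is called biased if its bias is nonzero for some value of the parameters. Take $\theta_{i_j}>\theta_{l_j}$ for all $l\ne i$. By \eqref{mixture}, no term of the first sum in \eqref{both} is then positive. A term is negative if $w(x)>0$ and $x$ has positive probability of lying outside class $i$. Hence each estimator below is biased, except when every document it uses is surely in class $i$.

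\subsection{The $L_1$ estimator}

The estimator $\hat\theta^{L_1}$ shares each document of $S_2$ equally among the classes not excluded for it. Suppose, as in \cite{source}, that each such document excludes the same number $r<k$ of classes, and put $K=1/(k-r)$. (In \cite{source} the letter $K$ denotes both numbers.) The weight is then $1$ on $C_i$, $K$ on $R_i$, and $0$ elsewhere.

\begin{theorem}\label{L1}
Assume $C_i\cup R_i\ne\emptyset$. Let $l_{i_j}$ be the average of $E[x_j]/m$ over $R_i$, or $0$ if $R_i$ is empty. Then:
\begin{enumerate}
\item $\displaystyle E[\hat\theta^{L_1}_{i_j}-\theta_{i_j}]=\frac{|R_i|K(l_{i_j}-\theta_{i_j})}{|C_i|+|R_i|K}$.
\item $\displaystyle\sum_j\var[\hat\theta^{L_1}_{i_j}]\le\frac1{|C_i|+|R_i|K}$.
\end{enumerate}
In particular, the variance is $O(1/(|S_1|+|S_2|))$ if $|C_i|+|R_i|\ge c|S|$ for a fixed $c>0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{key} with $b=1$, $\rho=m$ and $W=|C_i|+|R_i|K$. The documents of $C_i$ contribute zero to the bias. For the last claim, $W\ge Kc|S|$.
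\end{proof}

The condition involving $c$ is implicit in \cite{source}, where $|C_i|/|S_1|$ and $|R_i|/|S_2|$ are treated as fixed label probabilities. It cannot be omitted, as Theorem \ref{nb} shows when $R_i=\emptyset$.

The calculation in \cite{source} also lets the labels in the numerator be random, while $W$ stays at its expected value. That version obeys the same bound. Its $j$th coordinate is a sum of independent terms in $[0,1/W]$, so its variance is at most $1/W$ times its mean, and these means again add up to one.

\subsection{The $L_2$ estimator}

The estimator $\hat\theta^{L_2}$ has weight $w=y_i+t-z_i$, where $t>1$. Write $\bar\theta_{l_j}=\frac1{k-1}\sum_{h\ne l}\theta_{h_j}$.

\begin{theorem}\label{L2}
The estimator $\hat\theta^{L_2}$ has the following properties.
\begin{enumerate}
\item $|E[\hat\theta^{L_2}_{i_j}-\theta_{i_j}]|\le1<t$, so the bias is $O(t)$. If each document of $S_2$ excludes one class and is equally likely to be in any other, then
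\[
E[\hat\theta^{L_2}_{i_j}]=\frac{t\sum_l(p_l\theta_{l_j}+q_l\bar\theta_{l_j})+p_i\theta_{i_j}-q_i\bar\theta_{i_j}}{t+p_i-q_i}.
\]
\item If the documents of $S_2$ are multinomial, or have the moments \eqref{moments}, then
\[
\sum_j\var[\hat\theta^{L_2}_{i_j}]\le\frac{t+1}{(t+p_i-q_i)\,m|S|}\le\frac{t+1}{t-1}\cdot\frac1{m(|S_1|+|S_2|)}.
\]
For any other law of these documents, the same bounds hold with $m$ removed from the denominators.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $0<w\le t+1$ and $W=(t+p_i-q_i)|S|\ge(t-1)|S|$.
\begin{enumerate}
\item Both $\hat\theta^{L_2}_{i_j}$ and $\theta_{i_j}$ lie in $[0,1]$. For the formula, take expectations in \eqref{estimator}, where $E[x_j]/m$ equals $\theta_{l_j}$ on $C_l$ and $\bar\theta_{l_j}$ on $D_l$.
\item Apply Lemma \ref{key} with $b=t+1$, and with $\rho=1$ or $\rho=m$ respectively.\qedhere
\end{enumerate}
\end{proof}

For the value $t=2$ used in the experiments of \cite{source}, the bound is $3/(m|S|)$, whatever the number of words or classes. The assumption of equally likely classes is needed only for the explicit mean.

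\subsection{The case of fully labeled data}

When $S=S_1$, substituting $z_i=1-y_i$ in the weight of $\hat\theta^{L_2}$ gives $w=2y_i+t-1$. The resulting estimator is denoted by $\hat\theta^*$.

\begin{corollary}\label{star}
For $S=S_1$ and $t>1$:
\begin{enumerate}
\item $\displaystyle E[\hat\theta^*_{i_j}-\theta_{i_j}]=\frac{(t-1)\sum_lp_l(\theta_{l_j}-\theta_{i_j})}{t-1+2p_i}$, which has absolute value at most $1<t$.
\item $\displaystyle\sum_j\var[\hat\theta^*_{i_j}]\le\frac{t+1}{(t-1+2p_i)\,m|S|}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Lemma \ref{key} with $b=t+1$, $\rho=1$ and $W=(t-1+2p_i)|S|$. Outside $C_i$ the weight is $t-1$.
\end{proof}

\section{Example}

One example justifies both points made in the introduction. Take $k=3$, $v=2$, $t=2$ and $i=j=1$, with
\[
\theta_{1_1}=\tfrac34,\qquad\theta_{2_1}=\theta_{3_1}=\tfrac14.
\]
Let $C_1,C_2,C_3,D_1,D_2,D_3$ be disjoint sets of $n$ documents each, so that $|S|=6n$. Each document of $D_l$ independently picks one of the two classes other than $l$ with equal probability, and draws its $m$ words independently from that class.

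Consider first the mean squared error. We have $K=1/2$, $|R_1|=2n$ and $l_{1_1}=1/2$, so Theorem \ref{L1} gives the bias $-1/8$. On the data $S_1$ alone, Corollary \ref{star} gives the bias $-1/5$. Hence, for every $n$ and $m$,
\[
E[|\hat\theta^{L_1}_{1_1}-\theta_{1_1}|^2]\ge\frac1{64},\qquad
E[|\hat\theta^*_{1_1}-\theta_{1_1}|^2]\ge\frac1{25}.
\]
Neither is $O(1/|S|)$. Theorem 2(2) and Corollary 1(2) of \cite{source} must therefore be read as variance bounds.

Next consider the dependence on $m$. For $x\in D_2\cup D_3$, the mean of $x_1/m$ given the hidden class is $3/4$ or $1/4$ with equal probability. Thus $\var[x_1/m]\ge1/16$. In $\hat\theta^{L_2}$ these $2n$ documents have weight $2$, and $W=12n$, so
\[
\var[\hat\theta^{L_2}_{1_1}]\ge2n\Big(\frac2{12n}\Big)^2\frac1{16}=\frac1{48|S|}
\qquad\text{for every }m.
\]
So the variance formula in \eqref{moments} does not describe a document averaged over its hidden class. For that model, the order $1/|S|$ in the last sentence of Theorem \ref{L2} is the best possible.

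\section{Conclusion}

The bias and variance results of \cite{source} follow from Lemma \ref{key} by reading off the largest weight and the total weight. We close with two remarks.
\begin{enumerate}
\item The variance bound uses only independence between documents, their common length, and \eqref{rho}. It therefore survives incorrect labels, and with $\rho=m$ it survives any dependence among the words of a document.
\item The bounds describe concentration around the mean of the estimator, which in general differs from $\theta_i$. They do not decide when the gain in variance outweighs the bias in terms of classification accuracy.
\end{enumerate}

\end{document}
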